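\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CIG}{\mathcal{CIG}}
\newcommand{\Gsc}{G_{\mathrm{scale}}}
\newcommand{\Gsu}{G_{\mathrm{sup}}}
\newcommand{\Gsp}{G_{\mathrm{split}}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Conditional Independence Networks\\ in the Wavelet Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wavelet models represent a multivariate time series as a sum of independent scales, and recent network estimators read its conditional independence graph from the inverse spectrum at each scale. We show that these zeros are neither necessary nor sufficient for conditional independence, and we determine what replaces them. For a locally stationary process with analytic spectral shapes and generic amplitudes, two channels are conditionally independent exactly when one fixed change of variables separates the process into two independent parts, each omitting one of the channels. This holds for every network and every Daubechies wavelet. For stationary processes the question becomes that of describing the convex sets of covariance matrices in a Gaussian graphical model. We characterise the graphs on which such sets always arise from a change of variables: each biconnected component must have all its triangles and four-cycles inside one clique. We give normal forms on these graphs and on all triangle-free graphs, where the only non-separable components are Clifford systems. The results also apply to smoothed Fourier spectra.
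\end{abstract}

\section{Introduction}

A Gaussian graphical model encodes conditional independence by zeros of an inverse covariance matrix \citep{lauritzen}. For a multivariate time series, the nodes of the conditional independence graph ($\CIG$) are entire channels. In the stationary case its missing edges are the entries of the inverse spectral density that vanish at all frequencies \citep{dahlhaus}. This fact supports a large literature on penalised estimation \citep{jung,tugnait,deb}, and \citet{basu} develop a nonstationary counterpart.

The locally stationary wavelet framework \citep{nason,park} describes a process by one spectral matrix $S_j$ per scale, possibly varying over time. \citet{gibberd} estimate sparse inverses of these matrices, and \citet{jimenez} define a local partial correlation graph in the wavelet domain. \citet{shelley} use the zeros common to all the $S_j^{-1}$ to estimate the $\CIG$ itself. Their Proposition~1, a wavelet analogue of the Dahlhaus criterion, asserts that these zeros are exactly the missing edges.

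\citet{shelley} also observe that the covariance of the wavelet coefficients is a sum of several $S_j$, whose inverse need not inherit their zeros. The spectral density is such a sum too, and for this reason the proposed criterion fails. Two questions are left open. What does conditional independence mean in terms of the wavelet spectrum? More basically, when does a graphical model survive the addition of covariance matrices?

It is known that aggregation and noise can destroy conditional independence. \citet{chu} give sufficient conditions for it to survive summation over identically distributed units, and \citet{katiyar} and \citet{zahin} study additive noise. The closest structural results are those of \citet{jensen}, who classifies by Jordan algebras the models that are linear in both the covariance and its inverse, and \citet{matus}, who identifies the conditional independence models that are convex in the inverse. Our problem has neither form: the covariances fill a convex set, and their inverses are only required to be sparse. We are not aware of an earlier classification of such sets.

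In this article we prove three main results.
\begin{enumerate}
\item For a generic locally stationary wavelet process on any network, every missing edge comes from an instantaneous, time-invariant splitting into independent parts. Splittings can be found by linear algebra (Theorem~\ref{thm:ls}).
\item We determine exactly the graphs on which every conditional independence that survives superposition comes from a splitting, and give a normal form on them (Theorem~\ref{thm:thin}).
\item We classify the convex subsets of every triangle-free Gaussian graphical model (Theorem~\ref{thm:tf}).
\end{enumerate}
Together they show that a sparse $\CIG$ is a much stronger assumption on a wavelet model than sparsity at each scale. They also lead to a consistent estimator for the stationary model that needs no bias correction or scale selection.

Splitting is the joint block diagonalisation familiar from second-order source separation \citep{belouchrani}. The difficulty is to deduce it from zeros of inverses, since an identity for linear combinations of matrices need not come from a common invariant subspace \citep{laffey,fortin}. Our classification combines a bound of \citet{rosenfeld} on almost orthogonal vectors with a local form of a theorem of \citet{motzkin}.

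Section~\ref{sec:back} sets out the models, and Section~\ref{sec:graphs} introduces the graphs attached to a wavelet spectrum. Section~\ref{sec:theory} states the main theorems, Section~\ref{sec:cons} draws consequences for modelling, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:back}

Throughout, $\mathbf X_t$ is a zero-mean Gaussian process with channels $V=\{1,\dots,P\}$. Given a graph $G$ on $V$, a matrix is \emph{$G$-sparse} if its $(p,q)$ entry vanishes whenever $p\neq q$ are not adjacent. We write $S[U,U']$ for a submatrix and $e_p$ for a coordinate vector.

\subsection{Conditional Independence Graphs for Time Series}

For a finite record $\mathbf X_0,\dots,\mathbf X_{T-1}$ with nonsingular covariance, divide the inverse covariance into $P\times P$ blocks indexed by pairs of times. Channels $p$ and $q$ are independent given the others exactly when every block has zero $(p,q)$ entry. For a stationary process on $\mathbb Z$ whose spectral density $f$ is positive definite almost everywhere, the condition is $(f(\omega)^{-1})_{pq}=0$ for almost all $\omega$ \citep{dahlhaus}. In both cases the $\CIG$ joins the pairs for which the condition fails.

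\subsection{Multivariate Locally Stationary Wavelet Processes}

We write the model of \citet{park}, with $J$ scales, as
\begin{equation}\label{eq:model}
\mathbf X_t=\sum_{j=1}^J\sum_{k\in\mathbb Z}c_{j,k}^{1/2}\,\psi_j(t-k)\,S_j(k/T)^{1/2}\,\varepsilon_{j,k},\qquad 0\le t<T.
\end{equation}
The $\varepsilon_{j,k}$ are independent standard Gaussian vectors. The \emph{shapes} $S_j(u)$ are positive definite and continuous on $[0,1]$, and are extended as constants outside it. The positive scalar \emph{amplitudes} $c_{j,k}$ are usually absorbed into the spectrum. We display them in order to separate structural independence from cancellation at special amplitudes. Only finitely many of them affect a given record.

\begin{assumption}[Compact support]\label{ass}
We have $J\ge2$. Each real filter $\psi_j$ is supported on $\{0,\dots,L_j-1\}$ and is nonzero at both ends, with $L_1<\dots<L_J$.
\end{assumption}

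This covers the discrete wavelets of every Daubechies family, including Haar, and is assumed whenever we use \eqref{eq:model}. With constant shapes $S_j$ and amplitudes $c_j$, the model extends to a stationary process on $\mathbb Z$ with spectral density proportional to
\begin{equation}\label{eq:spec}
f(\omega)=\sum_{j=1}^Jc_jg_j(\omega)S_j,\qquad g_j(\omega)=\Big|\sum_t\psi_j(t)e^{-it\omega}\Big|^2 .
\end{equation}

For the Shannon wavelet the $g_j$ have disjoint supports, and the scale-by-scale criterion is correct. Under Assumption~\ref{ass} they overlap almost everywhere. Take $P=3$, $J=2$, $(S_1)_{pq}=(1/2)^{|p-q|}$ and $(S_2)_{pq}=(-1/2)^{|p-q|}$. Both inverses have zero $(1,3)$ entry, but
\[
f_{12}f_{23}-f_{13}f_{22}=-c_1c_2g_1g_2 .
\]
Hence $1$ and $3$ are adjacent in the $\CIG$. The argument of \citet{shelley} identifies the scale-$j$ part of a regression residual with the residual computed within scale $j$. These use different regression filters in general.

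\section{Proposed Wavelet-domain Graphs}\label{sec:graphs}

A \emph{family} $\cF$ is a nonempty set of positive definite $P\times P$ matrices, either real symmetric ($\F=\R$) or complex Hermitian ($\F=\mathbb C$). Its real linear span is $\cL$. Subspaces $W,W'\subseteq\F^P$ are \emph{uncorrelated} if $a^*Sb=0$ for all $a\in W$, $b\in W'$ and $S\in\cF$. We write $\F^U$ for the vectors supported on $U\subseteq V$.

\begin{definition}\label{def:graphs}
Three graphs on $V$ are defined by their missing edges.
\begin{enumerate}
\item The \emph{scale graph} $\Gsc$ omits $pq$ if $(S^{-1})_{pq}=0$ for all $S\in\cF$.
\item The \emph{superposition graph} $\Gsu$ omits $pq$ if $(S^{-1})_{pq}=0$ for every finite positive combination $S$ of members of $\cF$.
\item The \emph{splitting graph} $\Gsp$ omits $pq$ if $\F^P=W\oplus W'$ for uncorrelated subspaces $W\subseteq\F^{V\setminus\{q\}}$ and $W'\subseteq\F^{V\setminus\{p\}}$. We then say that $\cF$ \emph{splits $p$ from $q$}.
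\end{enumerate}
\end{definition}

Thus $\Gsu\subseteq G$ says that the convex hull of $\cF$ lies in the graphical model of $G$. Positive combinations contain an open subset of $\cL$, and cofactors are polynomials. So in that case every invertible element of $\cL$ has a $G$-sparse inverse.

A splitting has a direct meaning for \eqref{eq:model}. If $B$ and $B'$ are basis matrices for $W$ and $W'$, then $B^\top\mathbf X_t$ and $B'^\top\mathbf X_t$ are independent processes which together determine $\mathbf X_t$. The first does not involve channel $q$, and the second does not involve channel $p$.

\begin{proposition}\label{prop:words}
Fix $S_0\in\cF$ and put $K=S_0^{-1}$. Then $\cF$ splits $p$ from $q$ if and only if
\begin{equation}\label{eq:word}
\big(KS^{(1)}KS^{(2)}\cdots KS^{(n)}K\big)_{pq}=0\quad\text{for all }n\ge0\text{ and }S^{(1)},\dots,S^{(n)}\in\cL .
\end{equation}
In that case, for every positive definite sum $\sum_iC_i\otimes S^{(i)}$ with $S^{(i)}\in\cF$, all $P\times P$ blocks of the inverse have zero $(p,q)$ entry. In particular, $\Gsc\subseteq\Gsu\subseteq\Gsp$.
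\end{proposition}

The proof is in Appendix~\ref{app:props}, as are those of the next two propositions.

\paragraph{Computing the splitting graph.}
Start with the line $W$ spanned by $Ke_p$. Replace $W$ by $W+\sum_SKSW$, where $S$ runs over a basis of $\cL$, until it stops growing. This takes at most $P$ rounds. The neighbours of $p$ in $\Gsp$ are the other coordinates on which the final space is nonzero.

\subsection{Stationary Processes}

\begin{proposition}\label{prop:stat}
Let $\cF=\{S_1,\dots,S_J\}$. The $\CIG$ of \eqref{eq:spec} is contained in $\Gsu$ for all amplitudes, and equals $\Gsu$ for almost every $(c_1,\dots,c_J)$.
\end{proposition}

The next result shows that superposition can produce any algebraic pattern of zeros.

\begin{proposition}\label{prop:univ}
Let $F$ be a nonconstant homogeneous real polynomial in $J$ variables. There are $P$, real positive definite $S_1,\dots,S_J$ and channels $p\ne q$ such that, for nonzero $x\in[0,\infty)^J$,
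\[
\Big(\big(\textstyle\sum_jx_jS_j\big)^{-1}\Big)_{pq}=0\iff F(x)=0 .
\]
\end{proposition}

With $F=x_1\cdots x_J$ we obtain an edge of the $\CIG$ that is invisible in every combination of fewer than $J$ scales. In the other direction, for the Haar wavelet and $s=\sin^2(\omega/2)$,
\[
(g_1:g_2:g_3)=\big(1:8(1-s)^2:64(1-s)^2(1-2s)^4\big).
\]
The projective closure of this curve misses $(0:1:0)$. Take $F$ to be its equation and $c_j=1$. Then $p$ and $q$ are conditionally independent although $(S_2^{-1})_{pq}\ne0$. So both implications of the scale-by-scale criterion can fail, and the exceptional amplitudes in Proposition~\ref{prop:stat} do occur.

\subsection{$\CIG$ Estimation}

Consider the stationary model with $P$ and $J$ fixed. Let $\bar{\mathbf I}_j$ be the time-averaged raw wavelet periodogram. The process is finitely dependent, so
\[
\bar{\mathbf I}_j=\sum_lC_{jl}c_lS_l+\mathcal O_P(T^{-1/2}),\qquad C_{jl}=\frac1{2\pi}\int_{-\pi}^{\pi} g_jg_l .
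\]
The Gram matrix $(C_{jl})$ is invertible because the $g_j$ have distinct degrees. Hence, for almost every positive weight vector $w$, the limit of $\sum_jw_j\bar{\mathbf I}_j$ has an inverse with graph exactly $\Gsu$. Inverting this one matrix and thresholding at $T^{-1/4}$ recovers $\Gsu$ with probability tending to one. By Proposition~\ref{prop:stat}, this is the $\CIG$ for almost all amplitudes.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Locally Stationary Processes}

When the amplitudes vary over time, the relevant graph is $\Gsp$. No condition on the network is needed.

\begin{theorem}[Wavelet-domain characterisation of the $\CIG$]\label{thm:ls}
Consider the record \eqref{eq:model}, and let $\cF=\{S_j(u):1\le j\le J,\ 0\le u\le1\}$.
\begin{enumerate}
\item[(a)] For every $T$ and all amplitudes, $\CIG\subseteq\Gsp$.
\item[(b)] Suppose that, for infinitely many $T$, channels $p$ and $q$ are conditionally independent on a set of amplitudes of positive measure. Then at most $P-1$ points cut $(0,1)$ into open intervals $I$, on each of which $\{S_j(u):1\le j\le J,\ u\in I\}$ splits $p$ from $q$.
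\item[(c)] If the shapes are real analytic, then $\CIG=\Gsp$ for all sufficiently large $T$ and almost all amplitudes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ls}.

\paragraph{Practical interpretation of Theorem~\ref{thm:ls}.}
The amplitudes may be smooth and nearly constant. For example, take $c_{j,k}=\exp\{\delta Z_j(k/T)\}$, where the $Z_j$ are independent Gaussian processes with squared exponential covariance. Then (c) holds almost surely, for any $\delta>0$. A conditional independence therefore survives slight nonstationarity only if it comes from a splitting. For analytic shapes, one splitting must serve all scales and all times. The theorem concerns exact independence and does not bound the strength of an edge.

\subsection{Convex Subsets of a Graphical Model}

For stationary processes, Proposition~\ref{prop:stat} leaves the task of describing the families with $\Gsu\subseteq G$. If $\F^P$ is a direct sum of mutually uncorrelated subspaces with basis matrices $B_i$, then
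\begin{equation}\label{eq:add}
S^{-1}=\sum_iB_i(B_i^*SB_i)^{-1}B_i^* .
\end{equation}
We call this a \emph{decomposition} of the family. Three kinds of component make a $G$-sparse contribution to \eqref{eq:add}.

\begin{definition}\label{def:comp}
A subspace of $\F^P$ is
\begin{enumerate}
\item a \emph{separable component} if it has a basis matrix $B$ such that $BB^*$ is $G$-sparse and $B^*SB$ is a multiple of the identity for every $S\in\cF$;
\item a \emph{clique component} if it is contained in $\F^C$ for a clique $C$ of $G$;
\item a \emph{Clifford component} if it equals $\F^U$ for some $U\subseteq V$, and there are $G$-sparse Hermitian matrices $H_0\succ0,H_1,\dots,H_r$ on $U$, with $r\ge2$, such that
\begin{gather*}
H_aH_0^{-1}H_b+H_bH_0^{-1}H_a=2\delta_{ab}H_0\qquad(1\le a,b\le r),\\
H_0\,S[U,U]\,H_0=x_0H_0+x_1H_1+\dots+x_rH_r
\end{gather*}
for every $S\in\cF$, with real coefficients $x_a$ depending on $S$.
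\end{enumerate}
\end{definition}

In the third case the contribution to \eqref{eq:add} is
\begin{equation}\label{eq:cliff}
S[U,U]^{-1}=\frac{x_0H_0-x_1H_1-\dots-x_rH_r}{x_0^2-x_1^2-\dots-x_r^2}.
\end{equation}
These are the spin factors that also occur in the classification of \citet{jensen}.

\begin{definition}\label{def:thin}
A graph is \emph{thin} if each of its biconnected components has a clique containing all the triangles and four-cycles of that component.
\end{definition}

Trees, rings of length at least five, all graphs of girth at least five, and trees of cliques joined at single nodes are thin.

\begin{theorem}[When superposition forces splitting]\label{thm:thin}
For either field $\F$, the following properties of a graph $G$ are equivalent.
\begin{enumerate}
\item[(a)] $G$ is thin.
\item[(b)] Every family with $\Gsu\subseteq G$ decomposes into separable and clique components.
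\item[(c)] Every family with $\Gsu\subseteq G$ has $\Gsp\subseteq G$.
\end{enumerate}
If $G$ is not thin, a family of three real matrices violates (c).
\end{theorem}

Square lattices and bipartite graphs are usually not thin. The next result describes everything that can happen on them.

\begin{theorem}[Normal form on triangle-free graphs]\label{thm:tf}
Let $G$ be triangle-free. A family satisfies $\Gsu\subseteq G$ if and only if it decomposes into separable and Clifford components.
\end{theorem}

Theorems~\ref{thm:thin} and~\ref{thm:tf} are proved in Appendices~\ref{app:lem}--\ref{app:thin}.

\paragraph{Practical interpretation of Theorems~\ref{thm:thin} and~\ref{thm:tf}.}
A separable component is a set of independent series with a common autocovariance. A clique component has arbitrary dynamics, but is formed from mutually adjacent channels. On a thin network, a generic stationary wavelet process is an instantaneous mixture of independent pieces of these two kinds. The mixing matrix cannot depend on the scale. The smallest Clifford component that violates (c) lives on a four-cycle and is given in \eqref{eq:c4}. Its two missing edges are absent for all stationary amplitudes, but appear under generic time-varying ones.

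\section{Consequences for Network Modelling}\label{sec:cons}

The first consequence limits the networks that a wavelet model can represent.

\begin{corollary}\label{cor:edges}
Suppose that $\Gsu$ is triangle-free and that, for some $S,S'\in\cF$, every eigenvalue of $S^{-1}S'$ has multiplicity at most $\mu$. Then $\Gsu$ has at most $\mu P$ edges.
\end{corollary}

Thus, if two scales have distinct generalised eigenvalues and the amplitudes are generic, a triangle-free $\CIG$ has average degree at most two. It cannot be a square lattice with both sides at least three, even though each $S_j^{-1}$ may be supported on that lattice.

The second consequence concerns Fourier methods, which smooth the spectrum before estimating its inverse. No wavelet model is assumed.

\begin{corollary}\label{cor:fourier}
Let $\mathbf X$ be a real stationary Gaussian process with continuous positive definite spectral density $f$, and let $G$ be thin. The following are equivalent.
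\begin{enumerate}
\item[(a)] For every continuous $w\ge0$ that is not identically zero, the inverse of $\int wf$ is $G$-sparse.
\item[(b)] For each missing edge $pq$ of $G$, there is a real invertible matrix $[B\ B']$ such that row $q$ of $B$ and row $p$ of $B'$ vanish, and the processes $B^\top\mathbf X$ and $B'^\top\mathbf X$ are independent.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusions and Further Work}\label{sec:conc}

The conditional independence graph of a wavelet process depends on how its scales fit together. For generic amplitudes it is the superposition graph in the stationary model, and the splitting graph in the locally stationary model with analytic shapes. Thin graphs are exactly those on which the two notions impose the same constraint.

Several questions remain. We have no normal form for graphs that contain triangles and are not thin, and Proposition~\ref{prop:univ} suggests that a general one would be complicated. Theorem~\ref{thm:ls} does not decide whether conditional independence in every finite record of an exactly stationary wavelet process forces a splitting. Finally, our results are exact and qualitative. A version with dimension-free stability bounds would lead to tests of the wavelet model itself.

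\appendix
\section{Proofs}\label{app}

\paragraph{Notational conventions.}
Fix $S_0\in\cF$ and $K=S_0^{-1}$. Unless stated otherwise, $\F^P$ carries the inner product $\langle a,b\rangle=a^*S_0b$. Each $KS$ with $S\in\cL$ is self-adjoint, and $\langle Ke_p,a\rangle=a_p$. A subspace is \emph{invariant} if every $KS$ preserves it. Its orthogonal complement is then invariant too. The decompositions of $\cF$ are exactly the orthogonal direct sums of invariant subspaces.

\subsection{Proofs of Propositions~\ref{prop:words}--\ref{prop:univ}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:words}]
Suppose that $W\oplus W'$ splits $p$ from $q$. Then $Ke_q$ is orthogonal to $W$, so it lies in $W'$. The space $W'$ is invariant and its vectors have zero $p$th coordinate. This gives \eqref{eq:word}.

Conversely, assume \eqref{eq:word}. Let $W'$ be the smallest invariant subspace containing $Ke_q$, and let $W$ be its orthogonal complement. Vectors of $W'$ have zero $p$th coordinate by \eqref{eq:word}. Vectors of $W$ have zero $q$th coordinate because they are orthogonal to $Ke_q$.

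For the last assertion, let $B,B'$ be basis matrices for $W,W'$. The inverse of $\sum_iC_i\otimes S^{(i)}$ is
\[
(I\otimes B)\Big(\sum_iC_i\otimes B^*S^{(i)}B\Big)^{-1}(I\otimes B)^*
\]
plus the same expression in $B'$. Row $q$ of $B$ and row $p$ of $B'$ vanish, which proves the claim. Scalar $C_i$ give $\Gsu\subseteq\Gsp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
The $g_j$ have finitely many zeros in a period, so the inclusion follows from \eqref{eq:spec}. Fix $\omega_0$ at which all $g_j$ are positive. If $pq$ is an edge of $\Gsu$, the $(p,q)$ cofactor of $f(\omega_0)$ is a nonzero polynomial in the amplitudes. For almost all amplitudes it is nonzero at $\omega_0$, and hence on a neighbourhood of $\omega_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
We adapt the clock construction of \citet{feynman}. Take the real Clifford algebra with anticommuting generators $\xi_1,\dots,\xi_J$ satisfying $\xi_j^2=1$, and declare its monomials orthonormal. Left multiplication by $\sum_jx_j\xi_j$ is a symmetric matrix $\gamma(x)$ with $\gamma(x)^2=|x|^2I$.

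Let $n=\deg F$, and let $\Gamma_a(x)$ act as $\gamma(x)$ on the $a$th factor of the $n$-fold tensor power. Let $A(x)$ have blocks indexed by $0,\dots,n$, with $\Gamma_a(x)$ in positions $(a,a-1)$ and $(a-1,a)$ and zeros elsewhere. For $x\neq0$ the matrices $O_a=|x|^{-a}\Gamma_a(x)\cdots\Gamma_1(x)$ are orthogonal. Conjugation by $\operatorname{diag}(I,O_1,\dots,O_n)$ turns $A(x)$ into $|x|\,Q\otimes I$, where $Q$ is the adjacency matrix of a path. So for $t>2|x|$, the matrix $tI+A(x)$ is positive definite, and the $(n,0)$ block of its inverse is a nonzero multiple of $\gamma(x)^{\otimes n}$.

Put $S_j=3I+A(e_j)$. Choose orthonormal coordinates in which $e_q$ is $1^{\otimes n}$ in block $0$, and $e_p$ is the normalised coefficient tensor of $F$ in block $n$. Since $\gamma(x)^{\otimes n}1^{\otimes n}=(\sum_jx_j\xi_j)^{\otimes n}$, the required entry is a nonzero multiple of $F(x)$.
\end{proof}

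\subsection{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

The covariance of the record is
\[
\mathbf C=\sum_{j,k}c_{j,k}\,\psi_{j,k}\psi_{j,k}^\top\otimes S_j(k/T),\qquad \psi_{j,k}=\big(\psi_j(t-k)\big)_{t=0}^{T-1}.
\]
The matrix $\Psi=(\psi_{J,0},\dots,\psi_{J,T-1})$ is triangular and invertible, so $\mathbf C\succ0$. Part (a) now follows from Proposition~\ref{prop:words}.

For (b), write $\Theta(u)=S_J(u)^{-1}$. We show that
\begin{equation}\label{eq:ordered}
\big[\Theta(u_0)S_{j_1}(v_1)\Theta(u_1)\cdots S_{j_n}(v_n)\Theta(u_n)\big]_{pq}=0
\end{equation}
whenever $n\ge0$, all $j_a<J$, and
\begin{equation}\label{eq:order}
0<v_1<u_0<v_2<u_1<\dots<v_n<u_{n-1}<u_n<1 .
\end{equation}
For $n=0$, condition \eqref{eq:order} means $0<u_0<1$.

\paragraph{Step 1: a change of basis in time.}
Congruence by $\Psi^{-1}\otimes I$ preserves conditional independence of channels. It sends $\psi_{J,k}$ to the $k$th coordinate vector. For $j<J$ and $l\ge0$, it sends $\psi_{j,l}$ to $(\rho_j(k-l))_k$. Here $\rho_j$ vanishes on the negative integers and solves
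\[
\sum_{i=0}^{L_J-1}\psi_J(i)\rho_j(m-i)=\psi_j(m),\qquad m\ge0.
\]
Among any $L_J-1$ consecutive nonnegative integers there is one at which $\rho_j\ne0$. Otherwise, since $\psi_j(m)=0$ for $m\ge L_J-1$, the recursion would make $\rho_j$ finitely supported. The generating polynomial of $\psi_J$ would then divide that of $\psi_j$, which has smaller degree.Take a large $T$ from the given sequence. Choose integers $k_0,l_1,k_1,l_2,\dots,l_n,k_n$ in this order, with $|k_a-Tu_a|\le L_J$ and $|l_a-Tv_a|\le L_J$, such that
\begin{equation}\label{eq:nz}
\rho_{j_a}(k_{a-1}-l_a)\,\rho_{j_a}(k_a-l_a)\ne0,\qquad 1\le a\le n.
\end{equation}
This is possible because each choice after the first has to make just one new factor nonzero. For large $T$ these integers are ordered as in \eqref{eq:order}.

\paragraph{Step 2: isolating one product.}
The entries of the inverse are rational functions of the amplitudes. Those in position $(p,q)$ vanish on a set of positive measure, and so vanish wherever the inverse exists. Set $c_{J,k}=1/\theta_k$ for $0\le k<T$, set $c_{j_a,l_a}=x_a$, and set all other amplitudes to zero. In the new basis the covariance is $D^{-1}+E$, where
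\[
D=\bigoplus_k\theta_k\Theta(k/T),\qquad
E_{kk'}=\sum_{a=1}^nx_a\,\rho_{j_a}(k-l_a)\rho_{j_a}(k'-l_a)\,S_{j_a}(l_a/T).
\]
Expand its inverse as $D-DED+DEDED-\cdots$. In block $(k_0,k_n)$, consider the coefficient of $x_1\cdots x_n\,\theta_{k_0}\cdots\theta_{k_n}$. It is a sum over paths from $k_0$ to $k_n$ that alternate between the times $k_b$ and the labels $a$, visiting each exactly once.

A step between $a$ and $k_b$ has nonzero weight only if $l_a\le k_b$, which requires $a\le b+1$. So the path begins $k_0,1$. Suppose it begins $k_0,1,k_1,\dots,k_{a-1},a$ with $a<n$. The interior time $k_a$ needs two neighbours among $1,\dots,a+1$, and the labels below $a$ already have two neighbours each. So the path continues $k_a,a+1$. There is therefore only one path, and its scalar weight is nonzero by \eqref{eq:nz}. This proves \eqref{eq:ordered} at the points $k_a/T$ and $l_a/T$. Letting $T\to\infty$ proves \eqref{eq:ordered}.

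\paragraph{Step 3: constructing the splitting.}
For $0<t<1$, let $Z_t$ be the span of $e_p$ and all vectors
\[
S_{j_n}(v_n)\Theta(u_{n-1})\cdots S_{j_1}(v_1)\Theta(u_0)e_p,\qquad 0<v_1<u_0<\dots<v_n<u_{n-1}<t,
\]
with $j_a<J$. These spaces increase with $t$ and have dimension between $1$ and $P$. After removing at most $P-1$ points, we are left with open intervals $I$ on each of which $Z_t$ is a fixed space $Z$.

For $v<u$ in $I$ and $j<J$, the definition gives $S_j(v)\Theta(u)Z\subseteq Z$. Equality holds by invertibility, so $\Theta(u)Z=S_j(v)^{-1}Z$. As $J\ge2$ and $I$ is open, all these spaces equal a single space $W$. Thus
\[
S_j(u)W=Z\qquad\text{for all }j\le J\text{ and }u\in I.
\]
By the transpose of \eqref{eq:ordered}, vectors of $W$ have zero $q$th coordinate. Let $W'$ be the Euclidean orthogonal complement of $Z$. Its vectors have zero $p$th coordinate, since $e_p\in Z$. It is uncorrelated with $W$ on $I$. Positive definiteness gives $W\cap W'=\{0\}$, and the dimensions add to $P$. This proves (b).

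If the shapes are analytic, the identities $a^\top S_j(u)b=0$ for $a\in W$ and $b\in W'$ extend from $I$ to $[0,1]$. So an edge of $\Gsp$ can be missing on a set of amplitudes of positive measure for only finitely many $T$. There are finitely many pairs, and (c) follows. \qed

\subsection{Auxiliary Results for the Classification}\label{app:lem}

The idea is to compare two bounds. An irreducible factor of degree $d$ of the characteristic polynomial yields $d$ independent eigenspaces with the same support. Sparsity forces each of them to have dimension at least half the size of that support.

For $S\in\cL$ and an eigenvalue $\lambda$ of $KS$, let $E_\lambda$ be the eigenspace and $\Pi_\lambda$ the orthogonal projection onto it. Put $M_\lambda=\Pi_\lambda K$. Then $M_\lambda=BB^*$ for any orthonormal basis matrix $B$ of $E_\lambda$. So $M_\lambda$ is positive semidefinite with range $E_\lambda$, and
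\begin{equation}\label{eq:res}
(tS_0-S)^{-1}=\sum_\lambda\frac{M_\lambda}{t-\lambda},\qquad
\langle M_\lambda e_v,a\rangle=a_v\quad(a\in E_\lambda).
\end{equation}
Taking residues shows that \emph{if $\Gsu\subseteq G$, then every $M_\lambda$ is $G$-sparse.}

The polynomial $\det(tI-KS)$ on $\R\times\cL$ is real, homogeneous and monic in $t$. Its distinct irreducible real factors, taken monic in $t$, will be called the \emph{factors}. The linear ones have the form $t-\ell(S)$. Define the \emph{core} of $\cF$ to be the orthogonal complement of the span of the common eigenvectors of all $KS$. It is invariant.

\begin{lemma}\label{lem:spec}
There is a dense open set $\cL^\circ\subseteq\cL$ with the following properties.
\begin{enumerate}
\item[(a)] For $S\in\cL^\circ$, the product of the factors has simple real roots.
\item[(b)] For $S\in\cL^\circ$, the set of vanishing minors of $M_\lambda$ depends only on the factor of which $\lambda$ is a root. It does not depend on the choice of root or on $S$.
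\item[(c)] The core is spanned by the spaces $E_\lambda$ with $S\in\cL^\circ$ and $\lambda$ a root of a nonlinear factor.
\end{enumerate}
\end{lemma}

When there are no nonlinear factors, (c) is the theorem of \citet{motzkin} that Hermitian matrices with property L commute.

\begin{proof}
Let $h$ be the product of the factors. Its roots in $t$ are real, and its discriminant is a nonzero polynomial in $S$. This gives (a).

At a simple root we have $\Pi_\lambda=\pi(KS)/\partial_th(\lambda,S)$, where
\[
\pi(t)=\frac{h(t,S)-h(\lambda,S)}{t-\lambda}.
\]
So $M_\lambda$ is a nonzero multiple of a fixed matrix polynomial in $(\lambda,S)$. Let $\phi$ be the real or imaginary part of one of its minors. If a given factor divides $\phi$, then $\phi$ vanishes at all roots of that factor. If not, their resultant in $\lambda$ is a nonzero polynomial in $S$, and off its zero set $\phi$ vanishes at none of those roots. Removing finitely many such zero sets gives (b).

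For (c), the eigenvalue of a common eigenvector is linear in $S$. By (a), such a vector is orthogonal to the listed spaces. Conversely, suppose that $b$ is orthogonal to all of them. Let $t-\ell_i(S)$ be the linear factors. For $S\in\cL^\circ$ we have $b=\sum_ib_i(S)$, where
\[
b_i(S)=\Pi_{\ell_i(S)}b=\prod_{k\ne i}\frac{KS-\ell_k(S)I}{\ell_i(S)-\ell_k(S)}\;b,\qquad \|b_i(S)\|\le\|b\| .
\]
By continuity, the numerator has norm at most $\|b\|\prod_{k\neq i}|\ell_i(S)-\ell_k(S)|$ on all of $\cL$. It therefore vanishes on the real hyperplane defined by any one denominator, and is divisible by that linear form. Cancelling the denominators one at a time shows that $b_i$ is a bounded polynomial, and hence constant. So each $b_i$ is zero or a common eigenvector.
\end{proof}

\begin{lemma}\label{lem:sep}
Suppose that $\Gsu\subseteq G$, and that the core is an orthogonal sum of invariant clique or Clifford components. Then its orthogonal complement is an orthogonal sum of invariant separable components.
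\end{lemma}

\begin{proof}
The complement is the orthogonal sum of the nonzero spaces $\{a:KSa=\ell(S)a\text{ for all }S\}$. For an orthonormal basis matrix $B_\ell$ we have $B_\ell^*SB_\ell=\ell(S)I$. The core makes a $G$-sparse contribution to \eqref{eq:add}. Applying this to $tS_0-S$ shows that $\sum_\ell B_\ell B_\ell^*/(t-\ell(S))$ is $G$-sparse. Choose $S$ at which the $\ell(S)$ are distinct, and take residues.
\end{proof}

The next lemma is due to \citet{rosenfeld}; see also \citet{pudlak} and \citet{deaett}. We recall the trace argument because the equality case is needed.

\begin{lemma}\label{lem:ros}
Let $a_1,\dots,a_n$ be Euclidean unit vectors spanning $\F^m$, such that among any three of them some two are orthogonal. Then $n\le2m$. If $n=2m$, then $\sum_ia_ia_i^*=2I$.
\end{lemma}

\begin{proof}
Write the Gram matrix as $\Gamma=I+N$. The hypothesis gives $\tr N=\tr N^3=0$, so
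\[
0\le\tr\{\Gamma(\Gamma-2I)^2\}=n-\tr N^2 .
\]
Hence $n^2=(\tr\Gamma)^2\le m\tr\Gamma^2\le2mn$. Equality forces all $m$ nonzero eigenvalues of $\Gamma$ to be $2$.
\end{proof}

For thin graphs we must allow one clique of arbitrary size.

\begin{lemma}\label{lem:clique}
Suppose that all triangles and four-cycles of $G$ lie in a clique $C$, possibly empty, and put $R=V\setminus C$. Let $M$ be positive semidefinite and $G$-sparse. Let $m$ be the rank of $M[V,R]$, and let $U$ index its nonzero rows. Then $|U|\le2m$. If equality holds, the distinct supports of the nonzero columns of $M[V,R]$ are edges of $G$ that partition $U$.
\end{lemma}

\begin{proof}
All inner products in this proof are Euclidean. A node of $R$ has at most one neighbour in $C$, since two would give a triangle. Two nodes of $R$ that have neighbours in $C$ are not adjacent, since they would give a triangle or a four-cycle.

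Write $M_{uv}=a_u^*a_v$. The vectors $a_v$ with $v\in R$ span a space of dimension $m$. Replace each $a_c$ with $c\in C$ by its projection onto this space, which does not change $M[V,R]$. Now $U$ indexes the nonzero vectors. Discard the others and normalise.

Each remaining $a_c$ is non-orthogonal to some $a_v$ with $v\in R$, and this $a_v$ is orthogonal to every other $a_{c'}$. So the $a_c$ are linearly independent. Let $\mathcal A$ be their span and $\Pi$ the projection onto it. Take an orthonormal basis of $\mathcal A$ together with the $a_v$ for $v\in U\cap R$. By the first paragraph, and because $R$ contains no triangle, these $|U|$ vectors satisfy Lemma~\ref{lem:ros}. Hence $|U|\le2m$, and equality gives
\begin{equation}\label{eq:frame}
\sum_{v\in U\cap R}a_va_v^*+\Pi=2I .
\end{equation}

Assume equality, and call $v\in U\cap R$ \emph{attached} if $\Pi a_v\ne0$. For $u\in U\cap R$ and $c\in U\cap C$, equation \eqref{eq:frame} gives
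\[
\sum_{v\in U\cap R,\ v\ne u}(a_u^*a_v)(a_v^*a_c)=0 .
\]
Two nonzero terms would give a four-cycle not contained in $C$, so every term vanishes. Thus an attached $a_v$ is orthogonal to all other $a_u$ with $u\in R$. Then \eqref{eq:frame} gives $a_v\in\mathcal A$. So there are at most $\dim\mathcal A=|U\cap C|$ attached nodes. Each is non-orthogonal to exactly one $a_c$, and every $a_c$ occurs. This matches the attached nodes with $U\cap C$, and column $v$ has support $\{v,c\}$.

For unattached $u$ and any other $w\in U\cap R$, equation \eqref{eq:frame} gives
\[
\sum_{v\ne u}|a_u^*a_v|^2=1,\qquad \sum_{v\ne u,w}(a_u^*a_v)(a_v^*a_w)=0,
\]
with sums over $U\cap R$. Again every term of the second sum vanishes. So the graph of non-orthogonal pairs among the unattached nodes has no isolated node and no path on three nodes. It is a perfect matching.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tf}}

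Sufficiency follows from \eqref{eq:add} and \eqref{eq:cliff}, since the conditions in Definition~\ref{def:comp} pass to linear combinations.

For necessity, take a factor $h$ of degree $d\ge2$ and $S\in\cL^\circ$. By Lemma~\ref{lem:spec}(b), the matrices $M_\lambda$ at its roots have a common rank $m\geq1$ and a common set $U$ of nonzero rows, neither depending on $S$. Their ranges are $d$ orthogonal subspaces of $\F^U$. Each $M_\lambda$ is a $G$-sparse Gram matrix, so Lemma~\ref{lem:ros} gives
\[
dm\le|U|\le2m .
\]
Hence $d=2$ and $\F^U=E_\lambda\oplus E_{\lambda'}$ for the two roots. This space is preserved by $KS$ for all $S\in\cL^\circ$, and so it is invariant. Different factors give orthogonal spaces. By Lemma~\ref{lem:spec}(c), their sum is the core.

Write $h=(t-x_0(S))^2-\eta(S)$. The quadratic form $\eta$ is nonnegative because the roots are real. Its rank $r$ is at least two because $h$ is irreducible. So $\eta=\sum_{a=1}^rx_a^2$ for linearly independent linear forms $x_a$.

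Put $H_0=S_0[U,U]^{-1}$. The restriction of $KS$ to $\F^U$ is $H_0S[U,U]$. The operator
\[
\gamma(S)=H_0S[U,U]-x_0(S)I
\]
is self-adjoint, linear in $S$, and has square $\eta(S)I$. It vanishes whenever $x_1,\dots,x_r$ do. Hence $\gamma(S)=\sum_{a=1}^rx_a(S)\gamma_a$, where $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}I$. The Hermitian matrices $H_a=\gamma_aH_0$ satisfy both identities in Definition~\ref{def:comp}. On $U$, the matrices $M_\lambda$ and $M_{\lambda'}$ are
\[
\tfrac12\Big(H_0\pm\eta(S)^{-1/2}\sum_{a=1}^rx_a(S)H_a\Big).
\]
They are $G$-sparse for all $S\in\cL^\circ$, so $H_0,\dots,H_r$ are $G$-sparse. Thus $\F^U$ is a Clifford component, and Lemma~\ref{lem:sep} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:thin}}\label{app:thin}

\subsubsection*{(a) implies (b)}

By Lemma~\ref{lem:sep}, it suffices to show that the core is an orthogonal sum of invariant clique components. We use induction on $P$.

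The core is additive over decompositions, because the projection of a common eigenvector onto an invariant subspace is zero or a common eigenvector. This settles the case of disconnected $G$, where every $S$ is block diagonal.

\paragraph{A cut node.}
Suppose $V=V_1\cup V_2$ for proper subsets with $V_1\cap V_2=\{v\}$, and no edge joins $V_1\setminus\{v\}$ to $V_2\setminus\{v\}$. For positive definite $S\in\cL$, the Schur complement formula shows that $S[V_i,V_i]^{-1}$ differs from $S^{-1}[V_i,V_i]$ only at $(v,v)$. So the induction hypothesis applies to both marginal families. The same formula gives
\[
S_{ab}S_{vv}=S_{av}S_{vb},\qquad a\in V_1,\ b\in V_2 .
\]
These are polynomial identities on $\cL$, and the linear form $S_{vv}$ is prime. It therefore divides every $S_{av}$ or every $S_{vb}$. By symmetry, assume $S_{vb}=\beta_bS_{vv}$ for constants $\beta_b$.

The span $W$ of the vectors $e_b-\beta_be_v$, $b\in V_2\setminus\{v\}$, is then uncorrelated with $\F^{V_1}$. We have decompositions $\F^P=\F^{V_1}\oplus W$ and $\F^{V_2}=\F e_v\oplus W$. A line has zero core. So the core of $\cF$ is the uncorrelated sum of the cores of the two marginal families, as required.

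\paragraph{No cut node.}
Now all triangles and four-cycles lie in one clique $C$. Put $R=V\setminus C$. Take a factor of degree $d\ge2$, a matrix $S\in\cL^\circ$ and a root $\lambda$. Let $E'_\lambda\subseteq E_\lambda$ be the column space of $M_\lambda[V,R]$. Let $E''_\lambda$ be its orthogonal complement in $E_\lambda$. By \eqref{eq:res}, $E''_\lambda\subseteq\F^C$.

The rank $m$ and the zero pattern of $M_\lambda[V,R]$ depend only on the factor. Let $U$ index the nonzero rows. The spaces $E'_\lambda$ for the $d$ roots are orthogonal and lie in $\F^U$. So Lemma~\ref{lem:clique} gives $dm\le|U|\le2m$.

If $m>0$, then $d=2$ and $E'_\lambda\oplus E'_{\lambda'}=\F^U$. Moreover, $U$ is partitioned into edges $e$, each of which supports a column of $M_\lambda$ and a column of $M_{\lambda'}$. These two eigenvectors span $\F^e$. The edges do not depend on $S$, so each $\F^e$ is invariant. By \eqref{eq:res}, columns of $M_\lambda$ supported on different edges are orthogonal. Eigenvectors for different roots are orthogonal too.

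Collecting these edges over all nonlinear factors therefore gives mutually orthogonal invariant spaces $\F^e$. Their sum $Y$ equals $\bigoplus_\lambda E'_\lambda$ for every $S\in\cL^\circ$. Let $Y'\subseteq\F^C$ be the span of all the $E''_\lambda$, as $S$ ranges over $\cL^\circ$. It is orthogonal to $Y$, and by Lemma~\ref{lem:spec}(c) the core is $Y\oplus Y'$. Hence $Y'$ is invariant. The spaces $\F^e$ and $Y'$ are the required clique components.

\subsubsection*{(b) implies (c)}

As in \eqref{eq:add}, each matrix product in \eqref{eq:word} is a sum of contributions from the components. A separable component contributes a multiple of $BB^*$. A clique component contributes a matrix supported on $C\times C$. So all the products are $G$-sparse, and Proposition~\ref{prop:words} applies.

\subsubsection*{(c) implies (a)}

Suppose that $G$ is not thin. We construct real matrices $S(t,x)=tS_0+A(x)$, linear in $(t,x)\in\R\times\R^2$ and with $S_0\succ0$. Their inverses will be $G$-sparse, while \eqref{eq:word} fails at a missing edge. For small $\delta>0$, the family $\{S_0,\ S_0+\delta A(e_1),\ S_0+\delta A(e_2)\}$ then violates (c).

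\paragraph{Case 1: two non-adjacent nodes $p,q$ have two common neighbours $u,v$.}
Take $S_0=I$. Let $A(x)$ vanish outside the nodes $(p,q,u,v)$, and on them put
\begin{equation}\label{eq:c4}
A(x)=\begin{pmatrix}0&0&x_1&x_2\\0&0&-x_2&x_1\\x_1&-x_2&0&0\\x_2&x_1&0&0\end{pmatrix}.
\end{equation}
On these nodes $A(x)^2=|x|^2I$, so the inverse is $(tI-A(x))/(t^2-|x|^2)$, which is $G$-sparse. However, $(A(e_1)A(e_2))_{pq}=-1$.

\paragraph{Case 2: there is no such pair.}
Then every four-cycle spans a clique. So some biconnected component contains distinct maximal cliques $C,C'$, each with at least three nodes. A node outside a maximal clique has at most one neighbour in it, as otherwise we are in Case~1. In particular $|C\cap C'|\le1$.

We need two disjoint paths from $C$ to $C'$, each meeting each clique exactly once, and distinct non-adjacent nodes $p\in C$, $q\in C'$ on neither path.

If the cliques share a node, use it as a path of length zero. Biconnectivity gives a second path avoiding it. Any remaining $p\in C$ and $q\in C'$ are non-adjacent, since $q$ already has a neighbour in $C$.

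If the cliques are disjoint, Menger's theorem gives the paths. At most one edge joins $C$ to $C'$, since two would put us in Case~1. Choose any remaining $p$ and $q$. If they are adjacent, replace the first path by the edge $pq$, and take the ends of the discarded path as the new $p$ and $q$.

Let $\Sigma$ be the covariance on $V'=V\setminus\{p,q\}$ of independent Gaussian Markov chains along the two paths, with unit variances and neighbouring correlations $1/2$. All other nodes are independent with unit variance. Then $\Sigma^{-1}$ is $G$-sparse. Let $N\subset C$ and $N'\subset C'$ be the ends of the paths, so that $\Sigma[N,N']$ is invertible. With $x^\perp=(-x_2,x_1)$, define
\[
b(x)=x\in\R^N,\qquad b'(x)=\Sigma[N,N']^{-1}x^\perp\in\R^{N'},
\]
and pad both with zeros. Then $b(x)^\top\Sigma\,b'(y)=x^\top y^\perp$. In the order $(V',p,q)$, put
\[
S(t,x)=\begin{pmatrix}t\Sigma&\Sigma b(x)&\Sigma b'(x)\\ b(x)^\top\Sigma&t&0\\ b'(x)^\top\Sigma&0&t\end{pmatrix}.
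\]
When this is positive definite, the regressions of nodes $p$ and $q$ on $V'$ have coefficients $b(x)/t$ and $b'(x)/t$. Their residual covariance is $-x^\top x^\perp/t=0$. So the inverse is $t^{-1}\Sigma^{-1}$ plus two matrices of rank one, supported on the triangles $N\cup\{p\}$ and $N'\cup\{q\}$. It is $G$-sparse. However, with $K=S(1,0)^{-1}$,
\[
\big(K\,S(0,x)\,K\,S(0,y)\,K\big)_{pq}=x^\top y^\perp,
\]
which is not identically zero. \qed

\subsection{Proofs of Corollaries~\ref{cor:edges} and~\ref{cor:fourier}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:edges}]
Take $S_0=S$. Perturb $S'$ within $\cL$ to a positive definite $S''$ whose inverse has graph exactly $\Gsu$. For a small perturbation, the multiplicities $m_\lambda$ of the eigenvalues of $KS''$ are still at most $\mu$. By \eqref{eq:res}, $(S'')^{-1}=\sum_\lambda M_\lambda/\lambda$. Lemma~\ref{lem:ros} shows that $M_\lambda$ has at most $2m_\lambda$ nonzero rows. By Mantel's theorem, a triangle-free graph on $2m$ nodes has at most $m^2$ edges. So $\Gsu$ has at most $\sum_\lambda m_\lambda^2\le\mu P$ edges.
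\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
Take the complex family $\cF=\{f(\omega)\}$. The matrices $\int wf$ lie in $\cL$ and approximate every positive combination of members of $\cF$. So (a) says that $\Gsu\subseteq G$. By Theorem~\ref{thm:thin} and Proposition~\ref{prop:words}, this is equivalent to $\Gsp\subseteq G$, which (b) plainly implies.

Conversely, suppose $\Gsp\subseteq G$ and take $S_0=f(0)$, which is real. Since $f(-\omega)=\overline{f(\omega)}$, the spaces $W$ and $W'$ constructed in the proof of Proposition~\ref{prop:words} are closed under conjugation. They therefore have real basis matrices $B$ and $B'$. The cross-spectrum $B^\top fB'$ vanishes, so the two Gaussian processes are independent.
\end{proof}

\end{document}
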